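# When Is One Sample Enough? R2-B2-Lite against a Learning Opponent in Repeated Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies R2-B2-Lite (Dai et al., 2020), an agent that best-responds to a single sample from its opponent's mixed strategy. Its existing no-regret guarantee assumes that the variance of this strategy vanishes. We remove the assumption when the opponent runs GP-MW. Under a sign condition that we call *alignment*, one independent sample is asymptotically as good as seeing the opponent's actual action. Common-payoff, potential and strictly supermodular games are all aligned. Against this clairvoyant benchmark, the regret is $\tilde O(\sqrt T)$ if best responses are refreshed lazily. For the unmodified algorithm it is $\tilde O(T^{9/10})$ if best responses are unique. With known payoffs, we give matching upper and lower bounds. Conversely, in almost every other game, some choice of the opponent's action costs puts the benchmark beyond every algorithm. In almost every constant-sum game without a pure saddle point, even the external regret of R2-B2-Lite is linear. The upper bounds come from running the opponent's algorithm backward in time.

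## 1. Introduction

An agent that can predict its opponent in a repeated game has a large advantage, even if it must learn its own payoff function from noisy observations. Dai et al. (2020) formalize this in their recursive reasoning framework for *Bayesian optimization*, called R2-B2. A level-0 agent plays a mixed strategy, such as the one produced by the GP-MW algorithm (Sessa et al., 2019). A level-1 agent best-responds to that strategy. An agent at level $k\ge2$ computes the exact action of its level-$(k-1)$ opponent and best-responds to it.

The cheapest reasoning agent in this framework is R2-B2-Lite. It draws one action from the level-0 strategy and responds as if that action were the real one. Its regret bound (Dai et al., 2020, Theorem 4) contains a term $\sum_t\sqrt{\omega_t}$, where $\omega_t$ bounds the variance of the opponent's strategy in iteration $t$. For a learning opponent, however, this variance is an outcome of the game: the sample determines the response, and the response changes the distribution of the next sample. When does this feedback make one sample enough?

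This paper answers the question for a GP-MW opponent. We show that the answer is governed by the signs of certain $2\times2$ cross differences of the payoffs. If the two agents' signs agree, R2-B2-Lite competes with the best response to the opponent's *realized* action in every iteration (Sections 3.1 to 3.3). If they disagree, then for suitable action costs no algorithm does (Section 3.4). Interestingly, exact level-1 reasoning can miss this benchmark even in a common-payoff game, so the cheap variant has a guarantee that the expensive one lacks (Section 4).

## 2. Background and Problem Formulation

Agents $\mathcal A$ and $\mathcal D$ have action sets $\mathcal X$ and $\mathcal Y$ of sizes $m,n\ge2$, and fixed payoff functions $f_1,f_2:\mathcal X\times\mathcal Y\to[0,1]$. In iteration $t=1,\dots,T$, they simultaneously select $z_t=(x_t,y_t)$. Each observes $z_t$ and its own payoff plus independent $\mathcal N(0,\sigma^2)$ noise.

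Both agents use a zero-mean *Gaussian process* (GP) model with kernel matrix $K$, where $K(z,z)\le1$. Agent $i$ has posterior mean $\mu_{i,t}$, posterior standard deviation $\sigma_t$, and upper confidence bound
$$\alpha_{i,t}\triangleq\mu_{i,t-1}+\beta_t^{1/2}\sigma_{t-1},$$
where $\beta_t$ is deterministic and nondecreasing. Let $\mathcal E$ be the event that $|f_i-\mu_{i,t-1}|\le\beta_t^{1/2}\sigma_{t-1}$ everywhere, for both $i$ and all $t\le T$. Let $\delta\triangleq\mathbb P(\mathcal E^c)$.

Let $\gamma_T$ be the maximum information gain, $C_1\triangleq8/\log(1+\sigma^{-2})$, and $W_T\triangleq\sqrt{C_1T\beta_T\gamma_T}$. By Srinivas et al. (2010, Lemmas 5.3 and 5.4),
$$\Pi_t\triangleq\prod_{s\le t}\big(1+\sigma^{-2}\sigma_{s-1}^2(z_s)\big)\le e^{2\gamma_T},\qquad\sum_{t\le T}\sigma_{t-1}^2(z_t)\le\frac{C_1\gamma_T}4.\tag{1}$$

**GP-MW.** Agent $\mathcal D$ draws $y_t\sim q_t\propto\exp(S_t)$, where
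$$S_1=0,\qquad S_{t+1}=S_t+\eta u_t,\qquad u_t\triangleq U_t(x_t,\cdot).$$
Here $\eta\in(0,1]$, and $U_t$ is $\alpha_{2,t}$ clipped to $[0,1]$.

The *standard tuning* is $\eta=\sqrt{8\log(n)/T}$ and $\beta_t^{1/2}=B+\sqrt{2\gamma_{t-1}+2\log(2T)}$, where $B$ bounds the RKHS norms of $f_1$ and $f_2$. It gives $\delta\le1/T$ (Abbasi-Yadkori, 2012; Sessa et al., 2019). On a fixed finite domain, $\gamma_T=O(\log T)$.

**R2-B2-Lite.** Agent $\mathcal A$ draws $\tilde y_t\sim q_t$, independently of $y_t$ given the past. It plays $x_t=b_t(\tilde y_t)$, where the *response table* $b_t$ maps $y$ to $\arg\max_x\alpha_{1,t}(x,y)$. Ties are broken in a fixed order.

**Regret.** The external regret of $\mathcal A$ is $R_{1,T}\triangleq\max_x\sum_t[f_1(x,y_t)-f_1(z_t)]$, and $R_{2,T}$ is analogous. We study the larger *clairvoyant regret*
$$R_T^\star\triangleq\sum_{t=1}^Tg(z_t)\ \ge\ R_{1,T},\qquad g(x,y)\triangleq\max_{x'}f_1(x',y)-f_1(x,y).$$
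Let $\Delta$ be the smallest positive value of $g$, or $1$ if there is none. We call $z$ a *best-response pair* if $g(z)=0$. When the best response to each $y$ is unique, we denote it by $b(y)$.

**Alignment.** For $z=(x,y)$ and $z'=(x',y')$, define
$$\square_i(z,z')\triangleq f_i(x,y)+f_i(x',y')-f_i(x,y')-f_i(x',y).$$
Then $g(x',y)+g(x,y')=\square_1(z,z')+g(z)+g(z')$, so $\square_1\ge0$ on best-response pairs.

A game is *aligned* if any two best-response pairs satisfy $\square_2\ge0$, with strict inequality whenever $\square_1>0$. It is *misaligned* if some two satisfy $\square_2<0$. Lebesgue-almost every game has unique best responses and is of one of these two types.

Every aligned game has constants $L_1,L_2\ge1$ such that, for all $z$ and $z'$,
$$g(x',y)+g(x,y')\le L_1\,\square_2(z,z')+L_2\big(g(z)+g(z')\big).\tag{2}$$
To see this, choose $L_1$ so that $\square_1\le L_1\square_2$ on best-response pairs, and set $L_2=(2+2L_1)/\Delta$.

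Exact potential games, including common-payoff games, have $\square_1=\square_2$, so $L_1=L_2=1$ works. Strictly supermodular games on ordered action sets are aligned because $\square_1$ and $\square_2$ always have the same sign.

## 3. R2-B2-Lite against GP-MW

### 3.1 Time Reversal and Known Payoffs

Our upper bounds control how much the update of $\mathcal D$ favors the action that $\mathcal A$ happened to sample:
$$\Lambda_T\triangleq\mathbb E\sum_t\big[u_t(\tilde y_t)-u_t(y_t)\big]=\mathbb E\sum_t\big[u_t(\tilde y_t)-\langle q_t,u_t\rangle\big].$$
In an aligned game, $L_1\Lambda_T$ bounds the expected clairvoyant regret up to estimation error (Appendix A). By Hoeffding's lemma,
$$\log\frac{q_{t+1}(y)}{q_t(y)}\ \ge\ \eta\big(u_t(y)-\langle q_t,u_t\rangle\big)-\frac{\eta^2}8.\tag{3}$$

So a large regret means that the samples are much more likely under the strategies $q_{t+1}$ than under the strategies $q_t$ that generated them. When payoffs are known, $\prod_tq_{t+1}(\tilde y_t)$ is itself a probability: that of drawing the samples in reverse order, starting from the final state and undoing one update at a time. There are only polynomially many final states, so this likelihood ratio cannot be large on average.

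Our first result (proved in Appendix B) shows that this argument is sharp.

**Theorem 1.** *Suppose that payoffs are known, i.e., $\alpha_{i,t}=f_i$.*

*(a) In every aligned game,*
$$\mathbb E[R_T^\star]\le L_1\Big(\frac{n\log(T+1)}\eta+\frac{\eta T}8\Big).$$

*(b) If $n\ge6$ and $n\eta<1$, then some common-payoff game has*
$$\mathbb E[R_{1,T}]\ge\frac38\min\Big\{T,\ \frac n{4\eta}\log\frac1{n\eta}\Big\}-1.$$

Take the standard $\eta$ and $6\le n\le T^{1/3}$. The worst-case regret over potential games is then $\Theta\big(n\log T\sqrt{T/\log n}\big)$, for both the external and the clairvoyant benchmark.

### 3.2 Unknown Payoffs with Lazy Refreshes

When payoffs are unknown, the update of $\mathcal D$ can still be undone exactly. The obstacle is that $\mathcal A$ keeps overwriting its response table. We first make such changes rare, using the determinant-doubling rule of Abbasi-Yadkori et al. (2011).

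*Lazy R2-B2-Lite* refreshes its table from $\alpha_{1,t}$ at $t=1$ and whenever $\Pi_{t-1}>2\Pi_{s-1}$, where $s$ is the time of the last refresh. Otherwise, it keeps $b_t=b_s$. Entries can be computed on demand and cached, so this needs no more acquisition maximizations than R2-B2-Lite. The algorithm of $\mathcal D$ is unchanged. The next result is proved in Appendix C.

**Theorem 2.** *Suppose that $\mathcal A$ uses lazy R2-B2-Lite and $\mathcal D$ uses GP-MW in an aligned game. Then*
$$\mathbb E[R_T^\star]\le L_1\Big(\frac{3(1+3\gamma_T)n^2\log(m(T+1))}\eta+\frac{\eta T}4+W_T+2\delta T\Big)+L_2\big(\sqrt{2n}\,W_T+\delta T\big).$$

With the standard tuning, this is $\tilde O(\sqrt T)$. In potential games, the bound involves no payoff gaps and allows ties. For comparison, Dai et al. (2020, Theorem 3) give the bound $W_T$ for an agent that knows its opponent's action exactly. On a fixed domain, one sample thus gives the same dependence on $T$ up to logarithms.

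### 3.3 Unknown Payoffs with Unmodified R2-B2-Lite

Laziness is not needed for the regret to be sublinear. Appendix D proves this by reversing an approximation of the process on random blocks of iterations.

**Theorem 3.** *Suppose that $K$ is nonsingular, the game is aligned, and the best responses of $\mathcal A$ are unique. If $\mathcal A$ uses R2-B2-Lite and $\mathcal D$ uses GP-MW with the standard tuning, then*
$$\mathbb E[R_T^\star]=\tilde O(T^{9/10}),$$
*with a constant depending on the game, $K$, $B$ and $\sigma$.*

A payoff function drawn from a GP with nonsingular $K$ and rescaled to $[0,1]$ has unique best responses almost surely. So R2-B2-Lite achieves no regret against GP-MW in almost every common-payoff game generated in this way.

### 3.4 Misaligned and Constant-Sum Games

Alignment is unaffected by adding *action costs* $h:\mathcal Y\to\mathbb R$ to $f_2$ and rescaling to $[0,1]$. Once such costs are allowed, alignment is essentially necessary. Both theorems below are proved in Appendix E.

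**Theorem 4.** *Suppose that the game is misaligned and the best responses of $\mathcal A$ are unique. There are action costs $h$ and constants $c,C>0$ such that, in the resulting game, every sequence of play satisfies*
$$CR_T^\star+R_{2,T}\ge cT.$$

With the standard tuning, GP-MW has $\mathbb E[R_{2,T}]\le\tilde O(\sqrt T)$ against any simultaneously moving opponent (Sessa et al., 2019, Theorem 1). Theorems 3 and 4 therefore give a characterization.

**Corollary 1.** *Let $K$ be nonsingular, and let $\mathcal D$ use GP-MW with the standard tuning. For almost every game, the following are equivalent:*

1. *The game is aligned.*
2. *For all action costs, R2-B2-Lite has $\mathbb E[R_T^\star]=o(T)$.*
3. *For all action costs, some simultaneously moving agent, which may know $f_1$, $f_2$ and $q_t$, has $\mathbb E[R_T^\star]=o(T)$.*

In constant-sum games, R2-B2-Lite fails even without added costs and against the weaker external benchmark.

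**Theorem 5.** *Let $K$ be nonsingular and $f_2=1-f_1$. For almost every $f_1$ without a pure saddle point, both versions of R2-B2-Lite have $\mathbb E[R_{1,T}]=\Omega(T)$ against GP-MW with the standard tuning.*

## 4. Examples and Discussion

The following examples use known payoffs and the standard $\eta$.

**Sampling can beat exact reasoning.** Consider the common-payoff game with rows $(1,0)$, $(0,1)$ and $(2/3,2/3)$. An exact level-1 agent answers the uniform strategy with the third row. This leaves $q_t$ uniform, so its payoff is $2/3$ forever. By Theorem 1, the expected average payoff of R2-B2-Lite is $1-O(T^{-1/2}\log T)$. Its responses reinforce whichever action it samples, which leads its partner to commit.

**No pure equilibrium is needed.** Let $\mathcal X=\mathcal Y=\mathbb Z_3$ and $f_1(x,y)=\mathbf 1\{x=y\}$. Let $f_2(x,y)$ equal $2/3$, $1$ and $0$ when $y-x$ equals $0$, $1$ and $2$, respectively. Distinct best-response pairs have $\square_2=1/3$, so the game is aligned. Yet it has no pure Nash equilibrium, and hence no potential.

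**The opponent's regret bound is not enough.** In the common-payoff game $\mathbf 1\{x=y\}$, let $\mathcal D$ play uniformly at random. Its expected regret against R2-B2-Lite is $O(\sqrt T)$, but $\mathbb E[R_T^\star]=(1-1/n)T$. So the positive results cannot be deduced from low realized regret of $\mathcal D$.

## 5. Related Work

The closest result is Theorem 4 of Dai et al. (2020). It applies to any level-0 strategy, but it needs a decaying variance to give no regret. We know of no earlier result that determines whether R2-B2-Lite achieves no regret against GP-MW.

Best responses to samples are well studied in population games (Sandholm, 2001; Osborne & Rubinstein, 2003; Oyama et al., 2015). There, all agents sample. With sample size one, every state of a symmetric two-action coordination game is then stationary (Arigapudi et al., 2023). Here, coordination comes from pairing a sampler with a multiplicative-weights learner.

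Our argument was suggested by volume analysis (Eshel & Akin, 1983; Hofbauer & Sigmund, 1998). With known payoffs, the conditional mean of each term of $\Lambda_T$ is the divergence of the mean dynamics of the scores. Cheung & Piliouras (2019; 2020) contrast exponential volume growth with the polynomial room available to the scores, and deduce escape from a dense set of starting points. Our Lemma 1 is a stochastic counterpart that bounds a cumulative quantity from a single starting point. Comparing forward and backward path probabilities is the idea behind fluctuation theorems (Crooks, 1999; Seifert, 2005).

Noise is known to drive learning away from unstable points and toward pure strategies (Pemantle, 1990; Cauvin et al., 2025). These results concern limits and hitting times under nondegenerate noise, an assumption that Theorems 1 and 2 do not need. Finally, work on strategizing against no-regret learners (Deng et al., 2019; Su & Vlatakis-Gkaragkounis, 2026) studies deliberate manipulation, whereas R2-B2-Lite is myopic.

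## 6. Conclusion and Future Work

This paper identifies the games in which one sample of a GP-MW opponent is as good as knowing its action. Up to a null set, these are exactly the games in which any agent can meet that benchmark for all action costs.

We have not determined the optimal rate of the unmodified algorithm with unknown payoffs, and we do not claim that the exponent $9/10$ is tight. A gap also remains between the factor $n^2\gamma_T$ in Theorem 2 and the factor $n$ in Theorem 1. Games with several level-0 opponents are a further open direction.

## Appendix A. Two Lemmas

Let $\omega_1,\omega_2,\dots$ be an adapted sequence in a finite set $\Omega$, where $\omega_t$ has a strictly positive conditional law $p_t$ given the past. For every deterministic $F:\Omega^\ell\to[0,\infty)$,
$$\mathbb E\left[\frac{F(\omega_1,\dots,\omega_\ell)}{\prod_{t\le\ell}p_t(\omega_t)}\right]=\sum_{a\in\Omega^\ell}F(a).\tag{4}$$
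This follows by integrating out $\omega_\ell$, then $\omega_{\ell-1}$, and so on.

**Lemma 1 (time reversal).** *Let $\pi$ be a deterministic map from count vectors in $\mathbb N^{\mathcal Y}$ to positive distributions on $\mathcal Y$. Let $c_t$ be the count vector of $\tilde y_1,\dots,\tilde y_t$. For every stopping time $\tau\le T$,*
$$\mathbb E\sum_{t\le\tau}\log\frac{\pi(c_t)(\tilde y_t)}{q_t(\tilde y_t)}\le n\log(T+1).$$

*Proof.* For a sequence $a$ of any length, let $F(a)\triangleq\prod_t\pi(c_t)(a_t)$, with the counts computed from $a$. Let $\rho(c)$ be the sum of $F$ over all sequences with final count $c$. Then $\rho(0)=1$, and splitting on the last symbol gives
$$\rho(c)=\sum_{y:\,c(y)>0}\pi(c)(y)\,\rho(c-\mathbf e_y).$$
By induction, $\rho(c)\le1$.

The likelihood ratio at time $\tau$ is at most the sum of the ratios over all lengths $\ell\le T$. So, by (4), its expectation is at most $\sum_{|c|\le T}\rho(c)\le(T+1)^n$. Jensen's inequality completes the proof. ∎

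Let $\mathcal F_{t-1}$ be the full history before iteration $t$. It determines $q_t$, $b_t$ and $U_t$.

**Lemma 2.** *For both versions of R2-B2-Lite and every game,*
$$G_T\triangleq\mathbb E\sum_tg(x_t,\tilde y_t)\le\sqrt{2n}\,W_T+\delta T.$$
*If the game is aligned, then $\mathbb E[R_T^\star]\le L_1(\Lambda_T+W_T+2\delta T)+L_2G_T$.*

*Proof.* The posterior variance update and the Cauchy–Schwarz inequality give $\sigma_t^2(z)\ge\sigma_{t-1}^2(z)\,\Pi_{t-1}/\Pi_t$. Let $s\le t$ be the last refresh, with $s=t$ for the unmodified algorithm. Then $\sigma_{s-1}^2\le2\sigma_{t-1}^2$. Since $x_t$ maximizes $\alpha_{1,s}(\cdot,\tilde y_t)$, on $\mathcal E$ we have
$$g(x_t,\tilde y_t)\le2\beta_s^{1/2}\sigma_{s-1}(x_t,\tilde y_t)\le2\sqrt{2\beta_T}\,\sigma_{t-1}(x_t,\tilde y_t).$$
The point $(x_t,\tilde y_t)$ need not be the one evaluated. However,
$$\mathbb E[\sigma_{t-1}(x_t,\tilde y_t)\mid\mathcal F_{t-1}]\overset{(a)}\le\Big(n\sum_yq_t(y)^2\sigma_{t-1}^2(b_t(y),y)\Big)^{1/2}\overset{(b)}\le\big(n\,\mathbb E[\sigma_{t-1}^2(z_t)\mid\mathcal F_{t-1}]\big)^{1/2},$$
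where (a) is Cauchy–Schwarz and (b) holds because the sum is the contribution of the event $\tilde y_t=y_t$. Summing over $t$ and using Jensen's inequality and (1) proves the first claim. The event $\mathcal E^c$ contributes at most $\delta T$.

Next, apply (2) to $z=(b_t(\tilde y_t),\tilde y_t)$ and $z'=(b_t(y_t),y_t)$. Since $\tilde y_t$ and $y_t$ are exchangeable given $\mathcal F_{t-1}$, taking expectations and dividing by two gives
$$\mathbb E[g(z_t)]\le L_1\,\mathbb E[f_2(x_t,\tilde y_t)-f_2(x_t,y_t)]+L_2\,\mathbb E[g(x_t,\tilde y_t)].\tag{5}$$
On $\mathcal E$, we have $f_2\le U_t\le f_2+2\beta_T^{1/2}\sigma_{t-1}$. Hence
$$f_2(x_t,\tilde y_t)-f_2(x_t,y_t)\le u_t(\tilde y_t)-u_t(y_t)+2\beta_T^{1/2}\sigma_{t-1}(z_t)+2\cdot\mathbf 1_{\mathcal E^c}.$$
Summing over $t$ and using (1) proves the second claim. ∎

## Appendix B. Proof of Theorem 1

**Part (a).** With known payoffs, the response table is a fixed map $b$. So $S_{t+1}=\eta\sum_yc_t(y)f_2(b(y),\cdot)$, and $q_{t+1}$ is a function of $c_t$. Lemma 1 and (3) give
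$$\Lambda_T\le\frac{n\log(T+1)}\eta+\frac{\eta T}8.$$
Since $g(x_t,\tilde y_t)=0$ and $u_t=f_2(x_t,\cdot)$, inequality (5) gives $\mathbb E[R_T^\star]\le L_1\Lambda_T$.

**Part (b).** Let $\mathcal Y=\{1,\dots,n\}$ and $\mathcal X=\{0,\dots,n\}$. The common payoff is $\mathbf 1\{x=y\}$ for $x\ge1$, and $1-1/T$ for $x=0$. Then $x_t=\tilde y_t$, and comparing with action $0$ shows that $R_{1,T}\ge R_T^\star-1$.

Put $Z_t(y)\triangleq S_t(y)-\eta(t-1)/n$. These coordinates sum to zero, so Jensen's inequality gives $q_t(y)\le e^{Z_t(y)}/n$. Let $\Phi_t\triangleq\sum_y(Z_t(y)^+)^2$, and let $\tau$ be the first time that $\max_yZ_t(y)>1$. For $t<\tau$,
$$\mathbb E[\Phi_{t+1}\mid\mathcal F_{t-1}]\overset{(a)}\le\Phi_t+2\eta\sum_yZ_t(y)^+\Big(q_t(y)-\frac1n\Big)+\eta^2\overset{(b)}\le\Big(1+\frac{4\eta}n\Big)\Phi_t+\eta^2.$$
Step (a) uses $((v+d)^+)^2\le(v^+)^2+2v^+d+d^2$. Step (b) uses $e^v-1\le2v$ on $[0,1]$. Since $\Phi_1=0$, it follows that
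$$\mathbb P(\tau\le t)\le\mathbb E[\Phi_{t\wedge\tau}]\le\frac{n\eta}4\,e^{4\eta(t-1)/n}.$$
This is at most $1/4$ for all $t\le\lceil\frac n{4\eta}\log\frac1{n\eta}\rceil$. On $\{t<\tau\}$, the conditional expectation of $g(z_t)$ is $1-\|q_t\|_2^2\ge1-e/n\ge1/2$. So each such iteration $t\le T$ contributes at least $3/8$ to $\mathbb E[R_T^\star]$. ∎

## Appendix C. Proof of Theorem 2

**Fixing the noise.** For each agent and each $z$, draw an infinite sequence of noise values in advance, and use its $i$-th entry on the $i$-th visit to $z$. This does not change the law of the game. Condition on all these sequences.

Let $N_t(z)$ count the visits to $z$ up to iteration $t$. The GP posterior does not depend on the order of the observations, and $N_{t-1}$ determines $t$. Hence $U_t=U[N_{t-1}]$ for a deterministic map $U[\cdot]$. The pair $\omega_t\triangleq(\tilde y_t,y_t)$ still has conditional law $q_t\otimes q_t$.

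**Certificates.** The *certificate* of a run consists of:

- its refresh times and response tables;
- the final counts $N_T$;
- the vector $S_{T+1}$, rounded down to multiples of $1/T$.

By (1), there are at most $H\triangleq\lfloor1+3\gamma_T\rfloor$ refreshes. After padding the list by repetition, the first item has at most $(Tm^n)^H$ possible values. The tables contain at most $Hn$ actions of $\mathcal A$, so given the tables, $N_T$ has at most $(T+1)^{Hn^2}$ possible values. Since $S_{T+1}\in[0,T]^n$, the last item has at most $(T+1)^{2n}$ possible values. As $m,n\ge2$, the set $\mathcal C$ of possible certificates satisfies
$$2+\log|\mathcal C|\le3Hn^2\log(m(T+1)).\tag{6}$$

**The backward process.** Given $w\in\mathcal C$, initialize $(N,\hat S)$ to its counts and rounded scores. For $t=T,\dots,1$:

1. Draw $\tilde y$ and $y$ independently from the distribution proportional to $\exp(\hat S)$, and output them as the $t$-th pair.
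2. Set $x=b_t(\tilde y)$, using the tables in $w$.
3. Decrease $N(x,y)$ by one, and abort if it becomes negative.
4. Subtract $\eta\,U[N](x,\cdot)$ from $\hat S$.

Let $Q^w(a)$ be the probability that this process finishes with output $a\in(\mathcal Y^2)^T$. Then $\sum_aQ^w(a)\le1$.

Now take a forward run $\omega$ and its own certificate $w$, and follow the backward process along $\omega$. By backward induction, at the start of step $t$ we have $N=N_t$, and $\hat S-S_{t+1}$ equals the initial rounding error, which lies in $(-1/T,0]^n$. So the distribution in step 1 is at least $e^{-1/T}q_{t+1}$ in every coordinate. Therefore,
$$\prod_tq_{t+1}(\tilde y_t)\,q_{t+1}(y_t)\le e^2Q^w(\omega)\le e^2\sum_{w'\in\mathcal C}Q^{w'}(\omega).$$
Applying (4) with $F=\sum_{w'}Q^{w'}$, and then Jensen's inequality, yields
$$\mathbb E\sum_t\Big[\log\frac{q_{t+1}(\tilde y_t)}{q_t(\tilde y_t)}+\log\frac{q_{t+1}(y_t)}{q_t(y_t)}\Big]\le2+\log|\mathcal C|.$$

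Bound the right side by (6) and average over the noise. Then apply (3) to both logarithms. The term $u_t(y_t)-\langle q_t,u_t\rangle$ has mean zero, because $y_t\sim q_t$ is conditionally independent of $u_t$. Hence
$$\eta\Lambda_T-\frac{\eta^2T}4\le3Hn^2\log(m(T+1)).$$
Lemma 2 completes the proof. ∎

## Appendix D. Proof of Theorem 3

**Two sources of error.** Define
$$M\triangleq\sum_t\mathbf 1\{x_t\ne b(\tilde y_t)\},\qquad V\triangleq\sum_{t<T}\|U_{t+1}-U_t\|_\infty.$$
Lemma 2 gives $\mathbb E[M]\le G_T/\Delta=\tilde O(\sqrt T)$. We claim that $\mathbb E[V]=\tilde O(1)$.

The posterior covariance is $\Sigma_t=(K^{-1}+\sigma^{-2}\operatorname{diag}N_t)^{-1}$, so
$$\sigma^{-2}\Sigma_t\operatorname{diag}N_t=I-\Sigma_tK^{-1}.$$
The entries of this matrix are bounded in absolute value by $\kappa\triangleq1+\|K\|\|K^{-1}\|$. With $\xi_t$ denoting the observation noise of $\mathcal D$, the mean update is
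$$\mu_{2,t}-\mu_{2,t-1}=\sigma^{-2}\Sigma_t(\cdot,z_t)\big(f_2(z_t)+\xi_t-\mu_{2,t-1}(z_t)\big).$$
On $\mathcal E$, its sup norm is therefore at most $\kappa(\beta_T^{1/2}+|\xi_t|)/N_t(z_t)$. Here $\xi_t$ is independent of $N_t(z_t)$, and $\sum_t1/N_t(z_t)\le mn(1+\log T)$.

Each $\sigma_t(z)$ is nonincreasing within $[0,1]$, and $\beta_t$ is nondecreasing. So the exploration term contributes at most $(mn+1)\beta_T^{1/2}$ to $V$. Clipping does not increase variation, and $\mathcal E^c$ contributes at most $\delta T\le1$ to $\mathbb E[V]$. This proves the claim.

**Blocks.** Fix $\theta\ge1$ and partition the iterations into consecutive blocks. In a block starting at $s$, define
$$\hat u_t\triangleq U_s(b(\tilde y_t),\cdot),\qquad\varepsilon_t\triangleq\|u_t-\hat u_t\|_\infty\le1.$$
The block ends at the first $t$ with $\sum_{r=s}^t\varepsilon_r>\theta$, or at $T$. Let $\nu$ be the number of blocks.

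We have $\varepsilon_t\le\mathbf 1\{x_t\ne b(\tilde y_t)\}+\|U_t-U_s\|_\infty$. Let $\ell_i$ be the length of block $i$, and let $V_i$ be the variation of $U_t$ within it. Every block except the last either contributes more than $\theta/2$ to $M$ or has $\ell_iV_i>\theta/2$. Since $\sum_i\sqrt{\ell_iV_i}\le\sqrt{TV}$,
$$\nu\le1+\frac{2M}\theta+\sqrt{\frac{2TV}\theta}.\tag{7}$$

**Reversal within a block.** Define $\hat q_t\propto\exp(S_s+\eta\sum_{r=s}^{t-1}\hat u_r)$, up to one step past the end of the block. For $t$ in the block, these scores differ from $S_t$ by at most $\eta\theta$ in each coordinate. Hoeffding's lemma and Pinsker's inequality give
$$\mathrm{KL}(q_t\|\hat q_t)\le\eta^2\theta^2/2,\qquad\|q_t-\hat q_t\|_{\mathrm{TV}}\le\eta\theta/2.\tag{8}$$

Given the history before the block, $\hat q_{t+1}$ is a deterministic function of the counts of $\tilde y_s,\dots,\tilde y_t$. By Lemma 1, applied from time $s$, the sum of $\log(\hat q_{t+1}(\tilde y_t)/q_t(\tilde y_t))$ over the block has conditional expectation at most $n\log(T+1)$. On the other hand,
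$$\begin{aligned}\log\frac{\hat q_{t+1}(\tilde y_t)}{q_t(\tilde y_t)}&\overset{(a)}\ge\eta\big(\hat u_t(\tilde y_t)-\langle\hat q_t,\hat u_t\rangle\big)-\frac{\eta^2}8+\log\frac{\hat q_t(\tilde y_t)}{q_t(\tilde y_t)}\\&\overset{(b)}\ge\eta\big(u_t(\tilde y_t)-\langle q_t,u_t\rangle\big)-2\eta\varepsilon_t-\frac{\eta^2\theta}2-\frac{\eta^2}8+\log\frac{\hat q_t(\tilde y_t)}{q_t(\tilde y_t)},\end{aligned}$$
where (a) is (3) for $\hat q_t$, and (b) uses (8) and the definition of $\varepsilon_t$.

The block containing $t$ is determined by $\mathcal F_{t-1}$. So the last term has conditional mean $-\mathrm{KL}(q_t\|\hat q_t)\ge-\eta^2\theta^2/2$. Each block has $\sum_t\varepsilon_t\le\theta+1\le2\theta$. Summing over all blocks gives
$$\Lambda_T\le\Big(\frac{n\log(T+1)}\eta+4\theta\Big)\mathbb E[\nu]+2\eta\theta^2T.$$

Take $\theta=T^{1/5}$. Then (7) and Jensen's inequality give $\mathbb E[\nu]=\tilde O(T^{2/5})$. Since $\eta=\Theta(T^{-1/2})$, both terms above are $\tilde O(T^{9/10})$. Lemma 2 completes the proof. ∎

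## Appendix E. Proof of Theorems 4 and 5

### E.1 Theorem 4

Choose best-response pairs $(x,y)$ and $(x',y')$ with $\square_2=-2a<0$. Necessarily $y\ne y'$. Write $\bar f\triangleq f_2+h$. For any $h$, the two differences
$$\bar f(x,y')-\bar f(x,y)\qquad\text{and}\qquad\bar f(x',y)-\bar f(x',y')$$
sum to $2a$. Choose $h(y)$ and $h(y')$ so that both equal $a$. For every other action $y''$, choose $h(y'')$ so negative that
$$\bar f(\cdot,y'')\le\min\{\bar f(\cdot,y),\bar f(\cdot,y')\}-a.$$

The gain of $\mathcal D$ from switching to the uniform mixture of $y$ and $y'$ is
$$d(x'',y'')\triangleq\tfrac12\bar f(x'',y)+\tfrac12\bar f(x'',y')-\bar f(x'',y'').$$
Since best responses are unique, $d\ge a/2$ at every best-response pair. Everywhere else, $g\ge\Delta$. So $d+Cg\ge a/2$ everywhere for a large enough $C$. Summing along the play and using $\sum_td(z_t)\le R_{2,T}$ proves the claim. Rescaling $\bar f$ to $[0,1]$ changes only the constants. ∎

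### E.2 Theorem 5

We may assume that best responses are unique. For a distribution $q$ on $\mathcal Y$, let $bq$ be the law of $b(y)$ when $y\sim q$. Define
$$c\triangleq\min_q\Big[\max_xf_1(x,q)-\min_yf_1(bq,y)\Big]\ge0.$$

Let $\bar p$ and $\bar q$ be the expected empirical distributions of the actions of $\mathcal A$ and $\mathcal D$. Since $\tilde y_t$ and $y_t$ have the same law,
$$\|\bar p-b\bar q\|_{\mathrm{TV}}\le\frac{\mathbb E[M]}T\le\frac{G_T}{\Delta T},$$
with $M$ as in Appendix D. The realized payoffs cancel in the sum of the two regrets, so
$$\mathbb E[R_{1,T}+R_{2,T}]\ge T\Big[\max_xf_1(x,\bar q)-\min_yf_1(\bar p,y)\Big]\ge cT-\frac{G_T}\Delta.$$
Both $G_T$ and $\mathbb E[R_{2,T}]$ are at most $\tilde O(\sqrt T)$. It remains to show that $c>0$ for almost every $f_1$ without a pure saddle point.

Suppose that $c=0$. Then some pair $(p,q)$ with $p=bq$ is a saddle point. Let $v$ be its value, let $J$ be the support of $q$, and let $I=b(J)$ be the support of $p$. If $|I|=1$, then $(b(y),y)$ is a pure saddle point for any $y\in J$. So we may assume that $|J|\ge|I|\ge2$.

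Fix one of the finitely many choices of $I$, $J$ and $b|_J$. The matrix $A\triangleq f_1|_{I\times J}-v\mathbf 1\mathbf 1^\top$ satisfies $p^\top A=0$ and $Aq=0$. The vectors $p$ and $q$ are positive on their supports, and $p$ is a linear function of $q$. So the last row and last column of $A$ are smooth functions of $q$ and the other entries of $A$. Hence $f_1|_{I\times J}$ lies in the image of a smooth map of
$$(|J|-1)+1+(|I|-1)(|J|-1)=|I||J|-|I|+1<|I||J|$$
real parameters. This image has Lebesgue measure zero. ∎
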